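\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\numberwithin{equation}{section}

\begin{document}
\title{Minimax regret of bandit optimization under a local \L{}ojasiewicz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing a non-convex failure probability $F$ over $\R^d$ when each query reveals only one success or failure. Suppose that $F$ is smooth, satisfies a local \L{}ojasiewicz condition with condition number $\kappa$, has minimum at most $\nu$, and that the initial point is $\eps$-optimal. We show that the minimax regret over $T$ rounds is of order
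\[
\kappa^3d^2\log\Big(1+\frac{\eps T}{\kappa^3d^2}\Big)+\min\big\{\eps T,\ \kappa^{3/2}d\sqrt{\nu T}\big\}.
\]
In particular, it is logarithmic when zero loss is attainable. The upper bound holds in every dimension, and comes from the confinement argument that An and Lu developed for stochastic gradient descent with noise that scales with the loss. The lower bound holds for $d\gtrsim\kappa\log(\kappa T)$, and matches up to an absolute constant.
\end{abstract}

\section{Introduction}
Many learning systems can be evaluated only by running them and seeing whether they succeed. In bandit optimization, a learner chooses parameters $x_t\in\R^d$ in round $t$ and observes a single number $Y_t$ with mean $F(x_t)$. Its performance is measured by the regret
\begin{equation}
\Reg_T=\E\sum_{t=1}^T f(x_t),\qquad f:=F-\inf F .
\end{equation}
Our main example is \emph{binary feedback}, where $F$ is a failure probability and $Y_t$ is a Bernoulli variable.

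For smooth, strongly convex objectives and noise of constant variance, the regret grows like $d\sqrt T$ \cite{shamir,hazan,apt}. Convexity is not available for neural networks, and a standard substitute is the \L{}ojasiewicz inequality $|\nabla F|^2\ge\alpha f$. Derivative-free methods have been analyzed under its global version in \cite{acpt,lobanov}. Two questions remain.

The first concerns the horizon. With binary feedback, the noise disappears as the failure probability approaches zero. Vanishing noise is known to give polylogarithmic regret for linear bandits on the sphere and for pure quantum states \cite{lt24,ltt,lt26}. Those algorithms fit a known parametric model by least squares. What is the optimal regret when nothing is known about $F$ except smoothness and a \L{}ojasiewicz inequality?

The second concerns the condition number $\kappa=L/\alpha$, where $L$ is the Lipschitz constant of $\nabla F$. Its role is understood when exact gradients are available \cite{yue}. For one-point noisy feedback, the lower bounds we know of \cite{shamir,apt,acpt} use strongly convex functions, so they cannot show what the loss of convexity costs.

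We answer both questions in Theorem \ref{thm:main}. The starting point is that binary feedback has second moment equal to the loss. It is therefore a zeroth-order instance of the \emph{machine learning noise} of \cite{woj}. An and Lu \cite{anlu} showed how to exploit such noise in stochastic gradient descent (SGD) under the local condition of Chatterjee \cite{chatterjee}. They stop the process when it leaves a ball, show that the stopped loss decays, and deduce from this decay that the process is unlikely to leave. A local argument is essential for us, since a bounded non-constant function cannot satisfy the \L{}ojasiewicz inequality on all of $\R^d$. We adapt their argument to one-point gradient estimates in Theorem \ref{thm:upper}. The resulting bound contains the factor $\kappa^3d^2$, and Theorem \ref{thm:lower} shows that no algorithm can improve it.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $B(\theta,r)$ for a closed ball. The letters $c,C$ stand for positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

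\section{Preliminaries}
The learner knows an initial point $\theta_1$, positive numbers $\alpha\le L$, $r$, $\eps$, $\sigma$, and a number $\nu\ge0$.

\begin{assumption}[local \L{}ojasiewicz condition]\label{a1}
We have $f(\theta_1)\le\eps$ and
\begin{equation}\label{pl}
|\nabla F|^2\ge\alpha f\quad\text{on }B(\theta_1,r),\qquad C_0\eps\le\alpha r^2 .
\end{equation}
\end{assumption}
Here $C_0\ge16$ is an absolute constant fixed in Theorem \ref{thm:upper}. Apart from its value, this is the criterion of \cite{chatterjee}.

\begin{assumption}[local smoothness]\label{a2}
The gradient $\nabla F$ is $L$-Lipschitz on $B(\theta_1,2r)$, and $|\nabla F|^2\le 2Lf$ on $B(\theta_1,r)$.
\end{assumption}
The second requirement is automatic if $\nabla F$ is $L$-Lipschitz on $\R^d$.

\subsection*{Feedback noise}
\begin{assumption}\label{a3}
Conditionally on the past and on a query $x_t\in B(\theta_1,2r)$, the observation $Y_t$ has mean $F(x_t)$ and second moment at most $\sigma f(x_t)+\nu$.
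\end{assumption}
Binary feedback satisfies this with $\sigma=1$ and any $\nu\ge\inf F$. By increasing $\sigma$ if necessary, we assume $\sigma\ge2\eps$. Appendix \ref{app:nn} verifies the three assumptions for neural networks of finite width.

Our bounds are expressed through
\begin{equation}
K=\kappa^3d^2,\qquad \delta(t)=\frac{\sigma K}{t}+\sqrt{\frac{\nu K}{t}},\qquad \Delta(t)=\min\{\eps,\delta(t)\}.
\end{equation}
Since $\min\{\eps,\sigma K/t\}\asymp\sigma K/(t+\sigma K/\eps)$ and $\sigma K/\eps\ge2$, summation gives
\begin{equation}\label{sum}
\sum_{t=1}^T\Delta(t)\asymp\sigma K\log\Big(1+\frac{\eps T}{\sigma K}\Big)+\min\{\eps T,\sqrt{\nu KT}\}.
\end{equation}

\subsection*{Stochastic gradients}
We use the classical one-point estimator \cite{ny,fkm}. With $\xi_t$ drawn independently and uniformly from the unit sphere, set
\begin{equation}\label{sgd}
x_t=\theta_t+\rho_t\xi_t,\qquad g_t=\frac{d}{\rho_t}Y_t\xi_t,\qquad \theta_{t+1}=\theta_t-\eta_tg_t .
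\end{equation}
Define $\tau_1$ by $\delta(\tau_1)=\eps$. Then $\tau_1\ge2$, because $\delta(2)\ge\sigma/2\ge\eps$. The schedule is
\begin{equation}\label{schedule}
\tau_t=\tau_1+t-1,\qquad\delta_t=\delta(\tau_t),\qquad\eta_t=\frac{8}{\alpha\tau_t},\qquad\rho_t^2=\frac{16\alpha\delta_t}{L^2}.
\end{equation}
It does not depend on $T$. Note that $\delta_t\le\Delta(t)$ and $\rho_t^2\le16\eps/\alpha\le r^2$.

\subsection*{Comparison to previous results}
\begin{itemize}
\item \cite{anlu}: The gradient estimates are unbiased and their variance vanishes with the loss, so a constant step size gives a path of finite length. Our $g_t$ is biased, and its variance need not vanish even when $\nu=0$, because of the division by $\rho_t$. We control the displacement of the path instead of its length.
\item \cite{lt24,ltt,lt26}: These works obtain regret $O(d^4\log^3T)$ for linear bandits with vanishing subgaussian noise and $O(d^3\log^2T)$ for pure states. Convergence exponents for convex objectives with variance proportional to the loss were studied earlier in \cite{astete}. We assume neither a parametric form nor convexity.
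\item \cite{apt,acpt,lobanov}: The noise has a constant variance bound $\varsigma^2$. For strongly convex functions, an error with leading term $\varsigma d\sqrt{\kappa/T}$ is attainable \cite{apt}. Corollary \ref{cor:gauss} shows that under the \L{}ojasiewicz condition the error must be larger by a factor $\kappa$.
\item \cite{carmon,arjevani,yue}: These lower bounds for gradient oracles use chains of hidden directions, and \cite{yue} obtains the \L{}ojasiewicz inequality by shrinking the links geometrically. We use both ideas. Our new ingredient is a gating mechanism that makes each link cost the full factor $d^2$ under value queries.
\end{itemize}

\section{Main result}
Let $\Reg_T^*$ be the minimax regret with binary feedback. The infimum is over all randomized learners. The supremum is over all $F:\R^d\to[0,1]$ that satisfy Assumptions \ref{a1} and \ref{a2} and have $\inf F\le\nu$.

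\begin{thm}\label{thm:main}
There is an absolute constant $C_*$ with the following property. Suppose that $C_0\eps\le\alpha r^2$, $Lr^2\le1$ and $0\le\nu\le1/4$, and that
\begin{equation}\label{regime}
\kappa\ge C_*,\qquad d\ge C_*\kappa\log(\kappa T).
\end{equation}
Then
\[
\Reg_T^*\asymp\kappa^3d^2\log\Big(1+\frac{\eps T}{\kappa^3d^2}\Big)+\min\big\{\eps T,\ \kappa^{3/2}d\sqrt{\nu T}\big\}.
\]
\end{thm}

The conditions $Lr^2\le1$ and $\nu\le1/4$ leave room for the hard instances inside $[0,1]$. The theorem follows from \eqref{sum}, Theorem \ref{thm:lower} and the next result, which does not need \eqref{regime}.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a3} hold, and run \eqref{sgd} with the schedule \eqref{schedule} until it leaves $B(\theta_1,r)$. Let $E_t$ be the event that $\theta_1,\dots,\theta_t\in B(\theta_1,r)$, and $E_\infty=\bigcap_tE_t$. Then
\begin{equation}\label{upper}
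\E[f(x_t)\one_{E_t}]\le90\,\Delta(t),\qquad \Pr(E_\infty^c)\le C\sqrt{\frac{\eps}{\alpha r^2}} .
\end{equation}
Fix $C_0$ so that the last bound is at most $1/2$. If the algorithm is restarted from $\theta_1$ and $t=1$ after each exit, then for every $T$,
\[
\Reg_T\le180\sum_{t=1}^T\Delta(t).
\]
\end{thm}

\begin{proof}
The proof has three steps.
\begin{enumerate}
\item[(1)] The loss of the stopped process is $O(\delta_t)$ in expectation.
\item[(2)] This decay bounds the drift, the bias and the martingale part of the trajectory, and hence the exit probability.
\item[(3)] The learner can observe an exit, so restarting gives an unconditional bound.
\end{enumerate}

\emph{Step 1.} Put
\[
q_t=f(\theta_t)-\eta_t\langle\nabla F(\theta_t),g_t\rangle+\tfrac L2\eta_t^2|g_t|^2 .
\]
On $E_{t+1}$, smoothness gives $f(\theta_{t+1})\le q_t$. On $E_t$, we have $q_t\ge f(\theta_t)-|\nabla F(\theta_t)|^2/(2L)\ge0$. As in \cite{anlu}, these two facts combine to give
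\begin{equation}\label{kill}
f(\theta_{t+1})\one_{E_{t+1}}\le q_t\one_{E_t}.
\end{equation}

Let $\E_t$ denote expectation conditional on the first $t-1$ rounds, and work on $E_t$. By the divergence theorem, $\E_tg_t$ is the average of $\nabla F$ over $B(\theta_t,\rho_t)$. Together with smoothness and $\E_t\xi_t=0$, this yields
\begin{equation}\label{bias}
|\E_tg_t-\nabla F(\theta_t)|\le L\rho_t=4\sqrt{\alpha\delta_t},\qquad
\E_tf(x_t)\le f(\theta_t)+\tfrac L2\rho_t^2\le f(\theta_t)+8\delta_t .
\end{equation}
The definition of $\delta$ implies $\sigma K\le\tau_t\delta_t$ and $\nu K\le\tau_t\delta_t^2$. Hence, by Assumption \ref{a3},
\begin{equation}\label{var}
\tfrac L2\eta_t^2\,\E_t|g_t|^2\le\frac{\eta_t\alpha K}{4\tau_t\delta_t}\big(\sigma\E_tf(x_t)+\nu\big)\le\frac{\eta_t\alpha}{4}\big(f(\theta_t)+9\delta_t\big).
\end{equation}
The bias bound gives $-\langle\nabla F(\theta_t),\E_tg_t\rangle\le-\frac12|\nabla F(\theta_t)|^2+8\alpha\delta_t$. Write $a_t=\E[f(\theta_t)\one_{E_t}]$. Taking expectations in \eqref{kill} and using \eqref{pl}, we get
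\begin{equation}\label{rec}
a_{t+1}\le a_t-\frac{\eta_t}{4}\E\big[|\nabla F(\theta_t)|^2\one_{E_t}\big]+\frac{82\delta_t}{\tau_t}
\le\Big(1-\frac2{\tau_t}\Big)a_t+\frac{82\delta_t}{\tau_t}.
\end{equation}
The function $\tau\mapsto\tau\delta(\tau)$ is nondecreasing, so $(1-1/\tau_t)\delta_t\le\delta_{t+1}$. Since $a_1\le\delta_1$, induction gives $a_t\le82\delta_t$. The first claim in \eqref{upper} now follows from \eqref{bias}.

\emph{Step 2.} For $i\ge0$, let $I_i=\{t:2^i\tau_1\le\tau_t<2^{i+1}\tau_1\}$. Then $\sum_{t\in I_i}1/\tau_t\le2$, and $\delta_t\le2^{-i/2}\eps$ on $I_i$. Summing the first inequality of \eqref{rec} over $I_i$ gives
\[
\sum_{t\in I_i}\eta_t\E\big[|\nabla F(\theta_t)|^2\one_{E_t}\big]\le C2^{-i/2}\eps .
\]
We apply Cauchy--Schwarz on each $I_i$, using $\sum_{t\in I_i}\eta_t\le16/\alpha$, and add the bias from \eqref{bias}. This gives
\[
\E\sum_t\eta_t|\E_tg_t|\one_{E_t}\le C\sum_{i\ge0}2^{-i/4}\sqrt{\eps/\alpha}\le C\sqrt{\eps/\alpha}.
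\]
By \eqref{var}, the martingale with increments $\eta_t(g_t-\E_tg_t)\one_{E_t}$ has total variance at most $CL^{-1}\sum_t\delta_t/\tau_t\le C\eps/\alpha$. Doob's inequality therefore yields
\[
\E\sup_n\Big|\sum_{t\le n}\eta_tg_t\one_{E_t}\Big|\le C\sqrt{\eps/\alpha}.
\]
On $E_\infty^c$ the supremum exceeds $r$, so Markov's inequality proves the second claim in \eqref{upper}.

\emph{Step 3.} Conditionally on the earlier runs, each run ends with probability at most $1/2$. Its first $T$ rounds have expected regret at most $90\sum_{t\le T}\Delta(t)$. The $k$-th run takes place with probability at most $2^{1-k}$, and summing over $k$ finishes the proof.
\end{proof}

\section{Non-existence of faster algorithms}
The factor $\kappa^3d^2$ has a simple heuristic explanation. Take $L=1$ and $\nu=0$. At loss level $\eps$ the gradient may be as small as $\ell=\sqrt{\eps/\kappa}$, and halving the loss may take $\kappa$ steps of length $\ell$. Finding one direction with probes of length $\ell$ takes $d^2\eps/\ell^4$ rounds, each of regret $\eps$. The product is $\kappa^3d^2$.

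The obstacle to a proof is that the learner can use much longer probes, and these amplify any weak knowledge of the direction. We therefore give each link two directions, a \emph{lock} $u_j$ and a \emph{key} $v_j$. Long probes see neither of them unless they are correlated with the key. Short probes see the key only when they have constant correlation with the lock.

\subsection*{Construction}
Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$, and let $\Gamma(s)=1-\chi(2s)$. Fix a smooth $\Phi\ge0$ such that $\Phi'$ has compact support, $0\le\Phi'\le1$, $\Phi'=1$ on $[0,2]$, and $\Phi''\le\frac12$. Put
\[
c_0=2\Phi(1)-1\ge1,\qquad w(s)=\tfrac12s^2-\Phi(s)+\tfrac12c_0 .
\]
Then $w''\ge\frac12$ and $w(s)=\frac12(s-1)^2$ on $[0,2]$, so $w\ge0$. For $p=(y,z)\in\R^2$, define
\begin{gather*}
\Psi=\Phi(y)+\Gamma(y)\Phi(z),\qquad A=\Gamma(z)\Psi,\qquad H=(1-\Gamma(z))\Psi,\\
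U=\tfrac12|p|^2+c_0-A,\qquad V=U-H,\qquad D=|\nabla U|^2-|p|^2 .
\end{gather*}
With $p_*=(1,1)$, these functions have the following properties.
\begin{enumerate}
\item[(P1)] $A,H\ge0$. The functions $A,H,D$ and their first two derivatives are bounded. For $D$, note that $\partial_yA$ vanishes for large $|y|$ and $\partial_zA$ vanishes for large $|z|$.
\item[(P2)] If $z\le\frac14$, then $A=D=0$. If also $y\le\frac14$, then $H=\Phi(y)$.
\item[(P3)] If $|p-p_*|\le\frac12$, then $H=0$ and $U=\frac12|p-p_*|^2$.
\item[(P4)] $V=w(y)+w(z)+(1-\Gamma(y))\Phi(z)\ge0$, and $|\nabla V|\ge\frac18$ when $|p-p_*|\ge\frac14$. Indeed, $\partial_yV\le w'(y)\le-\frac14$ if $y\le\frac12$, and otherwise $\nabla V=(w'(y),w'(z))$.
\end{enumerate}

Let $m\ge2$ be an integer, and let $N\le d/4$ be a multiple of $m$. The links $j=1,\dots,N$ are grouped into blocks of $m$, with lengths
\[
\ell_j^2=\frac{\eps_{\lceil j/m\rceil}}{m},\qquad\eps_i=\frac{2^{-i}\eps}{c_0},\qquad S_j:=\sum_{k=j}^N\ell_k^2\le2m\ell_j^2 .
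\]
Given orthonormal vectors $u_1,v_1,\dots,u_N,v_N\in\R^d$, write
\[
p_j=(y_j,z_j)=\big(\langle u_j,x\rangle,\langle v_j,x\rangle\big)/\ell_j .
\]
Let $P_j$ be the projection onto the orthogonal complement of $\{u_k,v_k:k<j\}$. For absolute constants $Q\ge R\ge1$, define the cutoffs
\begin{align*}
W_j&=|x|^2+\sum_{k<j}\ell_k^2D(p_k),& b_j&=\chi\Big(\frac{W_j}{Q^2m\ell_j^2}\Big),\\
W&=|x|^2+\sum_{k\le N}\ell_k^2b_kD(p_k),& \omega_j&=\chi\Big(16\sum_{k<j}|p_k-p_*|^2\Big)\,\chi\Big(\frac{W}{R^2\ell_j^2}\Big).
\end{align*}
Since $D(p)\ge-|p|^2$, we have $W_j\ge|P_jx|^2$ and $W\ge0$. The hard function is
\begin{equation}\label{h}
h(x)=\tfrac12|x|^2+\sum_{j=1}^N\ell_j^2\big(c_0-b_jA(p_j)-\omega_jH(p_j)\big).
\end{equation}
The following lemma is proved in Appendix \ref{app:reg}.

\begin{lem}\label{lem:reg}
The constants $Q,R$ can be chosen so that $\min h=0$ and, on all of $\R^d$,
\[
h(x)\le\tfrac12|x|^2+\eps,\qquad\|\nabla^2h\|\le C,\qquad h\le C_2m|\nabla h|^2,
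\]
where $C_2\ge1$ is an absolute constant.
\end{lem}

We next describe what the learner sees while it works on link $j$. Let $\omega_k^{(j)}$ be defined like $\omega_k$, with $W$ replaced by
\[
W^{(j)}=|x|^2+\sum_{k<j}\ell_k^2b_kD(p_k)\ \ge\ |P_jx|^2 .
\]
For $j\le N$, set
\[
h_j(x)=\tfrac12|x|^2+c_0S_1-\sum_{k<j}\ell_k^2\big(b_kA(p_k)+\omega_k^{(j)}H(p_k)\big)-\ell_j^2\omega_j^{(j)}\Phi(y_j),
\]
and set $h_{N+1}=h$. We say that $x$ \emph{opens lock $j$} if $|P_jx|\le R\ell_j$ and $y_j>\frac14$.

\begin{lem}\label{lem:trunc}
For $j\le N$, the following hold.
\begin{enumerate}
\item[(a)] $h_j(x)$ depends on the frame only through $(u_k,v_k)_{k<j}$ and $u_j$. As a function of $u_j$ on the unit sphere of the range of $P_j$, it has gradient of norm at most $R\ell_j^2$.
\item[(b)] $h_j\ge S_j/2$.
\item[(c)] If $x$ does not open lock $j$, and
\begin{equation}\label{secret}
|\langle v_k,x\rangle|\le\frac{|P_kx|}{4Q\sqrt m}\quad\text{for all }k\ge j,
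\end{equation}
then $h(x)=h_j(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The vector $u_j$ appears only in $y_j=\langle u_j,P_jx\rangle/\ell_j$. Moreover, $\omega_j^{(j)}\ne0$ forces $|P_jx|\le R\ell_j$.

(b) All cutoffs lie in $[0,1]$, so
\[
h_j\ge\sum_{k<j}\ell_k^2V(p_k)+\ell_j^2w(y_j)+c_0\big(S_j-\tfrac12\ell_j^2\big)\ge S_j/2 .
\]

(c) If $k\ge j$ and $b_k\neq0$, then $|P_kx|\le Q\sqrt m\,\ell_k$, and \eqref{secret} gives $|z_k|\le\frac14$. By (P2), $b_kA(p_k)=b_kD(p_k)=0$ for all $k\ge j$. In particular $W=W^{(j)}$. If $|P_jx|>R\ell_j$, then $\omega_k=0$ for all $k\ge j$, and the claim follows. Otherwise $y_j\le\frac14$ because the lock is not opened, and $z_j\le\frac14$ by \eqref{secret}. Then $H(p_j)=\Phi(y_j)$, and $\omega_k=0$ for $k>j$ because $|p_j-p_*|>\frac14$.
\end{proof}

\subsection*{The cost of opening a lock}
We use two classical facts about a uniform point $u$ on the unit sphere of $\R^k$, $k\ge3$. The first is the cap bound \cite{ball}: for $|e|\le1$ and $\gamma\ge0$,
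\begin{equation}\label{cap}
\Pr(\langle u,e\rangle>\gamma)\le\exp(-k\gamma^2/2).
\end{equation}
The second is the logarithmic Sobolev inequality \cite{mw}: for smooth $q>0$,
\begin{equation}\label{lsi}
\E\Big[q(u)\log\frac{q(u)}{\E q(u)}\Big]\le\frac1{2(k-1)}\,\E\frac{|\nabla q(u)|^2}{q(u)}.
\end{equation}
The use of such an inequality to bound mutual information by Fisher information follows \cite{aras}.

\begin{lem}\label{lem:info}
Suppose that, given $u$ and $Y_1,\dots,Y_{s-1}$, the observation $Y_s$ is Bernoulli with mean $\pi_s(u)\in(0,1)$, or Gaussian with mean $\pi_s(u)$ and a fixed variance. The smooth function $\pi_s$ may depend on the earlier observations. Assume that $|\nabla\pi_s(u)|^2$ is at most $\iota$ times the conditional variance of $Y_s$. Let $e_1,\dots,e_n$ be functions of $Y=(Y_1,\dots,Y_n)$ with $|e_s|\le1$. If $\gamma>0$ and $\log n\le k\gamma^2/4$, then
\[
\Pr\Big(\max_{s\le n}\langle u,e_s\rangle>\gamma\Big)\le\frac{4}{k\gamma^2}\Big(\frac{n\iota}{k}+\log2\Big).
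\]
\end{lem}

\begin{proof}
Let $q_Y(u)$ be the likelihood. Given $u$, the score $\nabla\log q_Y(u)$ is a sum of $n$ martingale differences, each with second moment at most $\iota$. Apply \eqref{lsi} to each $q_Y$ and integrate over the outcomes. This bounds the mutual information by
\[
I(u;Y)\le\frac{\E|\nabla\log q_Y(u)|^2}{2(k-1)}\le\frac{n\iota}{k}.
\]
Let $P$ be the probability of the event in the statement, and let $P'$ be its probability under the product of the marginal laws of $u$ and $Y$. By \eqref{cap}, $P'\le\exp(-k\gamma^2/4)$. Data processing for relative entropy gives $P\log(1/P')\le I(u;Y)+\log2$, which proves the claim.
\end{proof}

\begin{thm}\label{thm:lower}
Under the hypotheses of Theorem \ref{thm:main}, there is a probability distribution over the class defining $\Reg_T^*$ such that every learner with binary feedback satisfies
\[
\E f(x_t)\ge c\,\Delta(t)\quad\text{for all }t\le T,
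\]
where $\Delta$ is taken with $\sigma=1$.
\end{thm}

\begin{proof}
\emph{The instance.} We may take $\theta_1=0$. The hypotheses imply $\eps\le1/16$. Fix a smooth $\varphi$ with $0\le\varphi'\le1$ that is the identity on $[0,\frac14]$ and constant on $[\frac12,\infty)$. Since $h\ge0$ has bounded Hessian, $|\nabla h|^2\le Ch$. Hence the Hessians of $h$ and $\varphi\circ h$ are bounded by an absolute constant $L_0\ge4$. Set
\[
m=\Big\lfloor\frac{\kappa}{L_0C_2}\Big\rfloor,\qquad\beta=\sqrt{L/L_0},\qquad F(\theta)=\nu+\varphi\big(h(\beta\theta)\big).
\]
For large $C_*$ we have $m\ge2$ and $K\le Cm^3d^2$.

The function $F$ takes values in $[0,\frac34]$, has minimum $\nu$, and has an $L$-Lipschitz gradient on $\R^d$. On $B(0,r)$ we have $h(\beta\theta)\le\frac18+\eps<\frac14$. There $f(\theta)=h(\beta\theta)$, and $|\nabla F|^2\ge\beta^2f/(C_2m)\ge\alpha f$. Also $f(0)\le\eps$, so $F$ belongs to the class. After rescaling the queries, we regard the learner as querying $\nu+\varphi\circ h$.

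Let $c_1\le\frac12$ be a small absolute constant, chosen below. Let $i(t)$ be the least $i\ge1$ with $\eps_i\le c_1\Delta(t)$, so that $\eps_{i(t)}\asymp\Delta(t)$. Take $N=m(i(T)+1)$. Since $\Delta(T)\ge\eps/T$, we have $N\le C\kappa\log(2T)\le d/4$ once $C_*$ is large. Draw the orthonormal frame uniformly at random. By conditioning on its random seed, we may assume that the learner is deterministic. We let it query $0$ forever after round $T$.

\emph{A simulated game.} Keep a stage counter $j$, initially $1$. When a query $x_t$ arrives, increase $j$ by one for as long as $j\le N$ and $x_t$ opens lock $j$. Call the resulting value $j(t)$, and answer with a Bernoulli variable of mean $\nu+\varphi(h_{j(t)}(x_t))$. Couple this with the true game by generating the answers from the same independent uniform variables.

By Lemma \ref{lem:trunc}(a), the simulated game does not use $v_k$ or any later direction while the stage is at most $k$. Thus the event $\{j(t)\le k\}$, and the query $x_t$ on this event, are determined by the uniform variables and by $u_1,v_1,\dots,u_k$. Given these, $v_k$ is uniform on the unit sphere of a subspace of the range of $P_k$, of dimension at least $d/2$. By \eqref{cap} and a union bound over $t$ and $k$, condition \eqref{secret} holds with $x=x_t$ and $j=j(t)$ for all $t\le T$, except with probability
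\[
2NT\exp\Big(-\frac{d}{64Q^2m}\Big)\le\frac18 .
\]
The last inequality follows from \eqref{regime}. Outside this exceptional event, Lemma \ref{lem:trunc}(c) and induction show that the two games agree up to time $T$, and that $h(x_t)=h_{j(t)}(x_t)$.

\emph{Duration of a stage.} Let $T_j$ be the number of queries answered at stage $j$ in the simulated game, with $T_j=\infty$ if the counter never reaches $j$. Fix $t\le T$, and put $i=i(t)$ and $n=\lceil2t/m\rceil\le T$. We claim that
\begin{equation}\label{stage}
\Pr(T_j<n)\le\tfrac1{16}\quad\text{for every $j$ in block $i$.}
\end{equation}
Condition on $(u_k,v_k)_{k<j}$ and on the history up to the moment when the counter reaches $j$, including the pending query. Then $u_j$ is uniform on the unit sphere of the range of $P_j$, which has dimension at least $d/2$. Consider the experiment in which $n$ queries, starting with the pending one, are answered using $h_j$ whether or not they open the lock. We have $T_j<n$ exactly when one of these queries opens lock $j$.

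Block $i$ is not the last block, so $S_j\ge\eps_i/2$. By Lemma \ref{lem:trunc}(b), the Bernoulli means lie in $[\nu+\eps_i/4,\frac34]$. By Lemma \ref{lem:trunc}(a), the hypothesis of Lemma \ref{lem:info} holds with
\[
\iota=\frac{16R^2}{m^2}\cdot\frac{\eps_i^2}{\nu+\eps_i}.
\]
From $\eps_i\le c_1$ and $\eps_i\le2c_1\max\{K/t,\sqrt{\nu K/t}\}$, we obtain $\eps_i^2/(\nu+\eps_i)\le c_1\min\{1,2K/t\}$. Therefore
\[
n\iota\le\frac{16R^2c_1}{m^2}\Big(1+\frac{4K}{m}\Big)\le Cc_1d^2 ,
\]
with $C$ independent of $c_1$. To a query $x$, associate the vector $e=P_jx/(R\ell_j)$ if this has norm at most one, and $e=0$ otherwise. Opening the lock means $\langle u_j,e\rangle>1/(4R)$. By \eqref{regime}, Lemma \ref{lem:info} applies with $\gamma=1/(4R)$, and it bounds the probability in \eqref{stage} by $Cc_1+C/d$. Choosing first $c_1$ small and then $C_*$ large proves \eqref{stage}.

\emph{Conclusion.} By Markov's inequality, with probability at least $7/8$, at least half of the stages in block $i$ have $T_j\ge n$. Since $nm/2\ge t$, this forces $j(t)\le im$. Lemma \ref{lem:trunc}(b) then gives $h_{j(t)}(x_t)\ge\eps_i/4$. Combining this with the coupling, we find that in the true game
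\[
\Pr\big(f(x_t)\ge\eps_{i(t)}/4\big)\ge\tfrac34 .
\]
Since $\eps_{i(t)}\asymp\Delta(t)$, the theorem follows.
\end{proof}

The same construction applies to the classical model with additive noise.

\begin{cor}\label{cor:gauss}
Suppose that $Y_t-F(x_t)$ are independent $\mathcal N(0,\varsigma^2)$ variables with $\varsigma>0$, that \eqref{regime} holds, and that $T\ge\kappa$. Consider functions with $\min F=0$, $F(0)\le\eps$, an $L$-Lipschitz gradient, and $|\nabla F|^2\ge\alpha F$ on all of $\R^d$. There is a distribution over such functions for which every learner satisfies
\[
\E F(x_t)\ge c\min\Big\{\eps,\ \frac{\varsigma\kappa^{3/2}d}{\sqrt T}\Big\}\quad\text{for all }t\le T.
\]
\end{cor}

\begin{proof}
Decrease $\eps$ to the minimum in the display, and take $F(\theta)=h(\beta\theta)$. Let $i\ge1$ be the least index with $\eps_i\le c_1\eps$, and use $i+1$ blocks. Repeat the previous proof with $n=\lceil2T/m\rceil\le3T/m$. Now $\iota=R^2\eps_i^2/(m^2\varsigma^2)$, so $n\iota\le3R^2c_1^2K/m^3\le Cc_1d^2$, as before. With probability at least $3/4$, the games agree and $j(T)\le im$. On this event $F(x_t)\ge\eps_i/4$ for all $t\le T$.
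\end{proof}

For this class, Theorem \ref{thm:upper} applies with $r^2=C_0\eps/\alpha$, $\nu=\varsigma^2$ and $\sigma=C\kappa\eps$, which bounds $F$ on $B(0,2r)$. The minimax regret is thus of order $\varsigma\kappa^{3/2}d\sqrt T$ whenever $\sqrt{\nu KT}$ is the leading term of \eqref{sum} and the corollary applies.

\begin{rem}
Condition \eqref{regime} allows horizons that are exponentially large in $d/\kappa$. We do not determine the optimal dependence on $\kappa$ when $d$ is fixed and $T\to\infty$. In that regime only the upper bound is proved here.
\end{rem}

\appendix
\section{Verification of the assumptions for neural networks}\label{app:nn}
Consider a network that is $C^2$ in its parameters, and let $\zeta(\theta)\in\R^n$ be its vector of residuals on $n$ training examples. In each round an example $i$ is drawn uniformly and kept hidden, and a failure is reported with probability $1-\exp(-\zeta_i^2)$. This is binary feedback for
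\[
F(\theta)=\frac1n\sum_{i=1}^n\big(1-\exp(-\zeta_i(\theta)^2)\big).
\]
Suppose that $\zeta(\theta_*)=0$ and that the Jacobian of $\zeta$ at $\theta_*$ has rank $n$. The rank condition holds at any width in the setting of \cite{chatterjee}, where the inputs are linearly independent, the activations have positive derivatives, and the weights after the first layer are positive. Indeed, the gradient of $\zeta_i$ with respect to the weights of one first-layer neuron is then a positive multiple of the $i$-th input.

Choose $r$ so that, on $B(\theta_*,3r)$, all $|\zeta_i|\le1$ and the $n$ singular values of the Jacobian lie in an interval $[s_-,s_+]\subset(0,\infty)$. On this ball,
\[
\frac{|\zeta|^2}{2n}\le F\le\frac{|\zeta|^2}{n},\qquad\frac{2s_-}{\mathrm e\,n}|\zeta|\le|\nabla F|\le\frac{2s_+}{n}|\zeta| .
\]
Take $\alpha=s_-^2/(2n)$, and let $L\ge4s_+^2/n$ bound the Hessian of $F$ on the ball. Set $\sigma=1$, $\nu=0$ and $\eps=\min\{\frac12,\alpha r^2/C_0\}$. Assumptions \ref{a1}--\ref{a3} hold for every $\theta_1\in B(\theta_*,r)$ with $F(\theta_1)\le\eps$. From such a point, Theorem \ref{thm:upper} trains the network with $O(\log T)$ expected failures in $T$ rounds.

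\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}
\begin{proof}
We repeatedly use one observation. If $Z\ge0$ on $\R^d$ and $\|\nabla^2Z\|\le C$, then $|\nabla Z|^2\le CZ$. Consequently, for every $\lambda>0$,
\begin{equation}\label{cut}
|\nabla[\chi(Z/\lambda^2)]|\le C/\lambda,\qquad\|\nabla^2[\chi(Z/\lambda^2)]\|\le C/\lambda^2 .
\end{equation}
We call $\operatorname{span}(u_j,v_j)$ the $j$-th plane. Throughout, $Q$ exceeds a large absolute constant, and the constants $C,C_1$ do not depend on $Q$ or $R$.

\emph{The cutoffs $b_j$.} Let
\[
G(x)=\tfrac12|P_{N+1}x|^2+\sum_j\ell_j^2U(p_j).
\]
Then $|\nabla G|^2=W_{N+1}$. By (P1), $\big|W_j-|\nabla G|^2\big|\le Cm\ell_j^2$. The Hessians of $G$ and $W_j$ are block diagonal and bounded. Since $Q$ is large, at any point $x$ the following hold:
\begin{itemize}
\item if $b_j$ is not identically $1$ near $x$, then $m\ell_j^2\le4|\nabla G|^2/Q^2$;
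\item if $b_j$ is not identically $0$ near $x$, then $m\ell_j^2\ge|\nabla G|^2/(2Q^2)$.
\end{itemize}
The indices of the first kind satisfy $\sum\ell_j^2\le8|\nabla G|^2/Q^2$. At most $4m$ indices are of both kinds, and only these can have nonzero derivatives of $b_j$.

For $X\in\{A,D\}$, put $\Lambda_X=\sum_j\ell_j^2(1-b_j)X(p_j)$. We claim that
\begin{equation}\label{Lambda}
|\Lambda_X|\le C|\nabla G|^2/Q^2,\qquad|\nabla\Lambda_X|\le C|\nabla G|/Q,\qquad\|\nabla^2\Lambda_X\|\le C.
\end{equation}
The first bound is immediate. In the gradient, the terms where $X$ is differentiated are mutually orthogonal and have norm at most $C\ell_j$. There are at most $4m$ other terms, each of norm at most $C\ell_j/\sqrt m\le C|\nabla G|/(Qm)$ by \eqref{cut}. This proves the second bound.

In the Hessian, the terms with two derivatives on $X$ form a bounded block diagonal matrix. At most $4m$ terms have two derivatives on $b_j$, and each has norm at most $C/m$. Evaluated on a unit vector $e$, the mixed terms contribute at most $Cm^{-1/2}\sum|e_j|\le C$, where $e_j$ is the component of $e$ in the $j$-th plane and the sum has at most $4m$ terms. This proves \eqref{Lambda}.

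By the definitions,
\[
h=G+\Lambda_A-\sum_j\ell_j^2\omega_jH(p_j),\qquad W=|\nabla G|^2-\Lambda_D .
\]
Hence $W$ has bounded Hessian. For large $Q$, we also have
\begin{equation}\label{compare}
\tfrac12|\nabla G|^2\le W\le2|\nabla G|^2,\qquad|\nabla\Lambda_A|\le\tfrac12|\nabla G| .
\end{equation}

\emph{Range.} From \eqref{h}, $h\ge\sum_j\ell_j^2V(p_j)\ge0$ and $h\le\frac12|x|^2+c_0S_1\le\frac12|x|^2+\eps$. At $x=\sum_j\ell_j(u_j+v_j)$, the quantities $G$, $\nabla G$, $\Lambda_A$ and $H(p_j)$ all vanish. Thus $\min h=0$.

\emph{Smoothness.} Fix $x$, and let $J$ be the first index with $|p_J-p_*|>\frac14$. Near $x$, we have $H(p_j)=0$ for $j<J$ by (P3), and $\omega_j=0$ for $j>J$. Therefore, near $x$,
\[
h=G+\Lambda_A-M,\qquad M:=\ell_J^2\omega_JH(p_J).
\]
If there is no such index, set $J=N+1$, $\ell_J=0$ and $M=0$. Otherwise, \eqref{cut} applies to both factors of $\omega_J$. For the first factor take $\lambda=\ell_J$ and $Z=16\ell_J^2\sum_{k<J}|p_k-p_*|^2$, whose Hessian is bounded because $\ell_J\le\ell_k$. For the second take $\lambda=R\ell_J$ and $Z=W$. It follows that
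\[
|\nabla M|\le C_1\ell_J,\qquad\|\nabla^2M\|\le C,
\]
and hence $\|\nabla^2h\|\le C$.

\emph{The \L{}ojasiewicz inequality.} By (P1), $U\le|\nabla U|^2+C$ everywhere. By (P3), $U(p_j)=\frac12|\nabla U(p_j)|^2$ for $j<J$. Together with \eqref{Lambda} and \eqref{compare}, this gives
\[
h\le G+\Lambda_A\le C|\nabla G|^2+Cm\ell_J^2,\qquad|\nabla h|\ge\tfrac12|\nabla G|-C_1\ell_J .
\]
It therefore suffices to prove
\begin{equation}\label{slope}
|\nabla h(x)|\ge\ell_J/16 .
\end{equation}
We may assume $J\le N$. Fix $R=4(C_1+1)$. If $W\ge R^2\ell_J^2/2$, then $|\nabla G|\ge R\ell_J/2$ by \eqref{compare}, and so $|\nabla h|\ge\ell_J$.

Suppose instead that $W<R^2\ell_J^2/2$. Then the second factor of $\omega_J$ equals $1$ near $x$, and $|\nabla G|\le R\ell_J$. We now fix $Q\ge R$ so large that \eqref{Lambda} gives $|\nabla\Lambda_A|\le\ell_J/16$. It remains to check that $|\nabla(G-M)|\ge\ell_J/8$. There are two cases.
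\begin{itemize}
\item Suppose $16\sum_{k<J}|p_k-p_*|^2\ge\frac12$. For $k<J$, the component of $\nabla(G-M)$ in the $k$-th plane is $(\ell_k+\mu_k)(p_k-p_*)$, where $\mu_k\ge0$ because $\chi'\le0$ and $H\ge0$. Hence $|\nabla(G-M)|\ge\ell_J/\sqrt{32}$.
\item Otherwise $\omega_J=1$ near $x$. The component in the $J$-th plane is then $\ell_J\nabla V(p_J)$, whose norm is at least $\ell_J/8$ by (P4).
\end{itemize}
This proves \eqref{slope} and the lemma.
\end{proof}

\end{document}
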